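# Tight Conditional Lower Bounds for Blocking All Optimal Solutions on Graphs of Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of meeting every optimal solution of a graph problem with at most $k$ vertices or edges. Grüne and Wulf proved that such interdiction problems are often $\Sigma_2^p$-complete. They also observed that the complexity drops to coNP when the budget $k$ is constant, because all attacks can be enumerated. For nine of their problems, we determine how small the treewidth $w$ must be for this enumeration to become avoidable.

Let $\rho(w)$ be $2^w$ for independent set, $3^w$ for dominating set and Steiner tree, $(2+\sqrt2)^w$ for undirected Hamiltonian path and cycle, $(2+2\sqrt2)^w$ for their directed versions, and $w!$ for directed feedback vertex and arc set. We show that a smallest set blocking all optimal solutions can be found in time $2^{\rho(w)w^{O(1)}}n^{O(1)}$. Unless FPT = W[1], time $2^{\rho(w)^{1-\varepsilon}}n^{O(1)}$ is impossible for every $\varepsilon>0$. Under the Strong Exponential Time Hypothesis, time $2^{\rho(w)^{1-\varepsilon}}n^{k-\varepsilon}$ is impossible for every fixed $k\ge2$. All lower bounds follow from one meta-theorem.

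## 1 Introduction

In an interdiction problem, an *attacker* forbids a few elements, and a *defender* tries to find an optimal solution of a *nominal problem* $\Pi$ that avoids them. We study this game on graphs of small treewidth.

> **Problem:** Blocking-$\Pi$
>
> **Input:** An instance of $\Pi$ on an $n$-vertex graph, a tree decomposition of width $w$, and a budget $k$.
>
> **Question:** Is there a set $B$ of at most $k$ elements that intersects every optimal solution?

Such a set $B$ is called a *blocker*. For example, the attacker may look for $k$ edges that meet all Hamiltonian cycles, or for $k$ vertices that meet all minimum dominating sets.

Grüne and Wulf [14] proved $\Sigma_2^p$-completeness for a long list of unit-cost interdiction problems. Their main tool is the *invulnerability gadget*, which typically protects an element by replacing it with $k+1$ copies.

**The case of small blockers.** Section 6 of [14] identifies a case in which interdiction is easier. If some set of constant size meets all solutions, only constant budgets matter. One can then go through all attacks, and the problem lies in coNP.

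Treewidth interacts with this observation in two ways. First, small treewidth makes the nominal problem easy. For fixed $k$, enumeration combined with standard dynamic programming takes time $2^{O(w^2)}n^{k+1}$. Second, small treewidth can force a small blocker, since some vertex $v$ has at most $w$ neighbors. The closed neighborhood of $v$ meets all maximum independent sets and all dominating sets. The edges at $v$ meet all Hamiltonian paths and cycles. For these problems, enumeration takes time $n^{O(w)}$ for every budget. We ask how far these enumeration algorithms can be improved.

**Our results.** We consider the following nine problems from [14].

| Nominal problem $\Pi$ | Elements | $\rho(w)$ |
|---|---|---|
| independent set | vertices | $2^w$ |
| dominating set | vertices | $3^w$ |
| Steiner tree | edges | $3^w$ |
| undirected Hamiltonian path, cycle | edges | $(2+\sqrt2)^w$ |
| directed Hamiltonian path, cycle | arcs | $(2+2\sqrt2)^w$ |
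| directed feedback vertex set, arc set | vertices, arcs | $w!$ |

In each case, we solve Blocking-$\Pi$ in time $2^{\rho(w)w^{O(1)}}n^{O(1)}$. Our main result is that this doubly exponential dependence is necessary, including the base of the top exponent. Suppose that the dependence on $w$ is at most $2^{\rho(w)^{1-\varepsilon}}$. Then the exponent of $n$

- cannot be constant, unless FPT = W[1];
- cannot be $k-\varepsilon$ for any fixed budget $k\geq2$, unless SETH fails;
- cannot be $o(w)$ for the first seven problems, unless ETH fails.

For example, blocking all undirected Hamiltonian cycles takes polynomial time up to width $(1-\varepsilon)\log_{2+\sqrt2}\log n$. At width $(1+\varepsilon)\log_{2+\sqrt2}\log n$, it is W[1]-hard with parameter $k$.

The main obstacle is that the usual invulnerability gadgets can multiply the width by $k+1$, which would lose the base. We therefore leave the large separators of our graphs uncopied. The attacker cannot afford to attack them, because the construction forces the whole budget to be spent elsewhere.

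**Related work.** The framework behind [14] has been developed further by Grüne, Johannes, Orlin and Wulf [13]. The closest algorithmic result is due to Gima [12], whose extension of Courcelle's theorem shows that blocking all optimal solutions is fixed-parameter tractable in the treewidth. That theorem gives an unspecified computable dependence on the width. Optimality matters here: with an arbitrary cost threshold, two-terminal Steiner tree interdiction is Length-Bounded Cut, which is W[1]-hard with parameter treewidth [7].

Lower bounds excluding time $2^{2^{o(w)}}n^{O(1)}$ under ETH are known for $\exists\forall$-satisfiability [16], for deleting vertices to destroy all large packings [8], and for some problems in NP [9]. Bounds of that form do not determine the base. We are not aware of earlier tight treewidth bounds for the nine problems above.

We use several existing ideas. Encoding information in groups of separator vertices comes from the SETH lower bounds for nominal problems [5, 6, 17]. In particular, the constant $2+\sqrt2$ and the matchings in Section 5.1 originate with Cygan, Kratsch and Nederlof [5]. Reductions in which the parameter is tiny compared with the instance appear in [1, 10]. Our algorithm adapts the rank-based approach of [2].

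## 2 Preliminaries

Logarithms are binary. The width of a digraph is that of its underlying graph. Hamiltonian paths have prescribed ends, and every Hamiltonian path or cycle counts as optimal. Steiner tree instances have at least two terminals and positive integer edge weights. Arithmetic on weights has unit cost.

ETH states that 3-SAT with $\nu$ variables has no algorithm with running time $2^{o(\nu)}$. SETH states that there is no $\delta>0$ such that satisfiability can be decided in time $O(2^{(1-\delta)\nu})$ for every fixed clause length. NSETH [3] makes the latter assertion for nondeterministic algorithms recognizing unsatisfiability.

We use the sparsification lemma [15]: for fixed clause length and $\delta>0$, a formula can be rewritten in time $2^{\delta\nu}\nu^{O(1)}$ as a disjunction of at most $2^{\delta\nu}$ CNF formulas, each with $O(\nu)$ clauses.

Our reductions start from the following problem.

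> **Problem:** Colorful Hitting Set
>
> **Input:** A set $A$ of size $N$, partitioned into nonempty *groups* $A_1,\dots,A_k$, and sets $F_1,\dots,F_d\subseteq A$.
>
> **Question:** Is there a *transversal*, consisting of one element per group, that meets every $F_j$?

The next two reductions are standard. The second is the argument used in [19].

**Lemma 1.**

1. *Colorful Hitting Set is W[1]-hard with parameter $k$, even if $d=O(k\log N)$.*
2. *For every $k\le\nu$, satisfiability of a formula with $\nu$ variables and $d$ clauses reduces to an instance with $k$ groups, $d$ sets and $N\le k2^{\lceil\nu/k\rceil}$, in time $N(\nu d)^{O(1)}$.*

*Proof.* For the first statement, reduce from Multicolored Clique [4], with color classes $V_i$. Name the vertices by strings of logarithmically many bits. The groups are the classes $V_i$ and the edge sets $E_{ij}$ between two classes.

For each ordered pair $i\neq j$, each bit position and each $c\in\{0,1\}$, form one set. It contains the vertices of $V_i$ with bit $c$ in that position, and the edges of $E_{ij}$ whose end in $V_i$ has bit $1-c$ there. A transversal meets the sets for both values of $c$ exactly if the selected vertex and the end of the selected edge agree in that position. Thus it meets all sets exactly if it describes a clique.

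For the second statement, split the variables into $k$ nearly equal blocks. Let $A_i$ consist of the assignments to block $i$, and let $F_j$ consist of the partial assignments that satisfy clause $j$. ∎

The algorithm needs two known rank bounds, both over $\mathrm{GF}(2)$.

**Lemma 2 ([2, 5]).**

1. *Index rows and columns by the partitions of a nonempty set $Y$. Put a 1 where the finest common coarsening has one block, and a 0 elsewhere. This matrix has rank at most $2^{|Y|}$.*
2. *Index rows and columns by the perfect matchings on a nonempty set $M$ of even size. Put a 1 where the two matchings together form a single cycle, and a 0 elsewhere. This matrix has rank at most $2^{|M|/2}$.*

## 3 Framework

We want the defender to choose a set $F_j$ and then be forced to use an element for every $a\in F_j$. For this, the index $j$ must be carried through the whole graph. We first describe the part of this mechanism that is independent of $\Pi$.

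Fix an instance of Colorful Hitting Set, an alphabet $\Sigma$, and an integer $D$ with $|\Sigma|^D\ge d$. After repeating some sets, we may index them as $F_\omega$ with $\omega\in\Sigma^D$.

We define a sequence of Boolean *main variables*. It begins with a variable $y$. Then it goes through the elements $a\in A$, group by group. For each $a$, it contains a variable $u_a$, followed by a *round* $(a,\omega)$ for every $\omega\in\Sigma^D$. A round consists of $D$ *steps*. A step $s$ consists of variables $z_{s,\sigma}$ for $\sigma\in\Sigma\cup\{\bot\}$. We impose three conditions.

- **(F1)** In each step $s$, exactly one variable $z_{s,\sigma}$ is true. We call $\sigma$ the *letter* of $s$. The letter is $\bot$ if and only if $y$ is false.
- **(F2)** If $a\in F_\omega$ and the letters of round $(a,\omega)$ spell $\omega$, then $u_a$ is true.
- **(F3)** If $y$ is false, then there is a group $A_i$ such that $u_a$ is true for all $a\in A_i$.

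These conditions can be checked in one left-to-right scan with constant memory, using an update rule that depends on the position. The scan remembers $y$, the current $u_a$, and whether the current step already has a true variable. It also remembers whether the current round agrees with its word so far, whether all $u_a$ in the current group have been true, and whether this happened in an earlier group.

For each main variable, create a *cell*. It contains that variable, the memory bits after reading it, and $O(1)$ auxiliary variables and clauses of length at most three that express the update and its checks. For every variable $v$, also include the clause $v\lor\bar v$ in its cell.

Let $\Phi$ be the resulting formula. An assignment of the main variables extends to a satisfying assignment of $\Phi$ exactly if (F1)–(F3) hold. There are $O(ND|\Sigma|^{D+1})$ cells. A clause uses only variables from its own cell and the preceding one.

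A *link* is a pair $(s,s')$ of steps at the same position in two consecutive rounds. These rounds may belong to different elements $a$. A satisfying assignment is *consistent* if linked steps have equal letters, and *idle* if $y$ is false. For an assignment $\alpha$, put
$$A(\alpha)=\{a\in A: u_a\text{ is true in }\alpha\}.$$

**Lemma 3.** *If $\alpha$ is consistent, then $A(\alpha)$ contains some $A_i$ or some $F_\omega$. Conversely, every $A_i$ equals $A(\alpha)$ for an idle consistent assignment, and every $F_\omega$ equals $A(\alpha)$ for a consistent assignment.*

*Proof.* If $\alpha$ is idle, apply (F3). Otherwise, all rounds spell the same word $\omega$, and (F2) gives $F_\omega\subseteq A(\alpha)$. For the converse, set the $u_a$ as prescribed. Use $\bot$ in all steps in the first case, and spell $\omega$ in all rounds in the second. ∎

The formula does not enforce consistency. This will be done by gadgets on the links, which we arrange as follows.

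**Definition 4 (Layout).** A *$b$-layout* partitions the vertices of a graph into

- $O(k)$ *global* vertices;
- a set $V_j$ of $O(kb)$ vertices for each cell $j$;
- a *core* $X_\lambda$ of at most $b+3$ vertices and a set $Y_\lambda$ of $O(kb)$ vertices for each link $\lambda=(s,s')$.

Each edge without a global end lies inside some $V_j\cup V_{j+1}$, lies inside some $X_\lambda\cup Y_\lambda$, joins $X_\lambda\cup Y_\lambda$ to a cell of $s$, or joins $X_\lambda$ to a cell of $s'$. The implicit constants depend only on $\Pi$.

**Lemma 5.** *A $b$-layout gives a path decomposition of width at most $(D+1)(b+3)+ckb$, for a constant $c\ge1$.*

*Proof.* Bag $j$ contains the global vertices and $V_j\cup V_{j+1}$. For a link $\lambda=(s,s')$, put $X_\lambda$ in all bags from the first cell of $s$ to the last cell of $s'$. Put $Y_\lambda$ in the bags of the cells of $s$. This covers all edges, and each vertex occurs in an interval of bags.

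Two links at the same position of a round overlap only on their common step. Thus a bag contains at most $D+1$ cores and at most one set $Y_\lambda$. ∎

## 4 Interdiction Problems at Small Treewidth

We can now state the main theorem.

**Theorem 6.** *Let $\Pi$ and $\rho$ be as in the table, and let $0<\varepsilon<1$.*

**(a)** *Blocking-$\Pi$ can be solved in time $2^{\rho(w)w^{O(1)}}n^{O(1)}$.*

**(b)** *Unless FPT = W[1], it cannot be solved in time $f(k)\,2^{\rho(w)^{1-\varepsilon}}n^{O(1)}$ for any computable $f$.*

**(c)** *Fix $k\ge2$. Under SETH, it cannot be solved in time $O(2^{\rho(w)^{1-\varepsilon}}n^{k-\varepsilon})$. Under NSETH, its No-instances cannot be recognized nondeterministically in this time.*

**(d)** *Suppose that $\Pi$ is not one of the two feedback problems. Under ETH, it cannot be solved in time $2^{\rho(w)^{1-\varepsilon}}n^{o(w)}$.*

*The lower bounds hold even if the decomposition is a path decomposition and the optimal nominal value is given.*

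By the last sentence, the lower bounds also apply to Min Cardinality Interdiction-$\Pi$ as defined in [14], where a cost threshold is part of the input. The NSETH statement limits how much faster than the enumerative coNP certificate any other certificate can be checked.

**Corollary 7.** *For these problems and every fixed $\varepsilon>0$, Blocking-$\Pi$ is solvable in polynomial time on inputs with $\rho(w)\le(\log n)^{1-\varepsilon}$. It is W[1]-hard with parameter $k$ on inputs with $\rho(w)\le(\log n)^{1+\varepsilon}$.*

Part (a) is proved in Section 6. The rest of this section derives the lower bounds from a property that we verify in Section 5.

### 4.1 Narrow Encodings

**Definition 8 (Narrow encoding).** A *narrow encoding* of $\Pi$ provides alphabets $\Sigma_b$, for all positive multiples $b$ of 6, with
$$\log|\Sigma_b|=(1+o(1))\log\rho(b).$$
Given the formula $\Phi$ over $\Sigma_b$, it constructs an instance of $\Pi$, its optimal value, a $b$-layout, and distinct *marked* elements $e_a$ for $a\in A$. The construction takes time $N\cdot\mathrm{poly}(k,D,|\Sigma_b|^D)$ and has two properties.

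- **(P1)** For every optimal solution $S$, there is a consistent assignment $\alpha$ such that $e_a\in S$ for all $a\in A(\alpha)$.
- **(P2)** Let $\alpha$ be consistent, and let $B$ be a set of at most $k$ elements containing no $e_a$ with $a\in A(\alpha)$. If $\alpha$ is idle, or if all elements of $B$ are marked, then some optimal solution avoids $B$.

Property (P2) asks for protection against arbitrary attacks only in the idle case. This allows us to leave the cores uncopied.

**Theorem 9 (Meta-theorem).** *Suppose that $\Pi$ has a narrow encoding, where $\rho(w)=w!$ or $\rho(w)=\beta^w$ with $\beta>1$. For every $\eta>0$, there is a computable function $g$ with the following property. Instances of Colorful Hitting Set with $d\ge g(k)$ can be transformed, in time $Nd^{O(1)}$, into equivalent instances of Blocking-$\Pi$ with budget $k$ and a path decomposition satisfying*
$$\rho(w)\le d^{1+\eta}.$$
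*If $\rho(w)=\beta^w$, then $g(k)=2^{O(k)}$.*

*Proof.* We first prove equivalence, for any $b$ and $D$ with $|\Sigma_b|^D\ge d$.

Let $T$ be a transversal meeting every $F_\omega$. By Lemma 3, it meets $A(\alpha)$ for every consistent $\alpha$. By (P1), the set $\{e_a:a\in T\}$ is a blocker.

Conversely, let $B$ be a blocker with $|B|\le k$. Apply (P2) to an idle consistent assignment with $A(\alpha)=A_i$. It follows that $B$ contains some $e_a$ with $a\in A_i$. This holds for all $k$ groups, so $B=\{e_a:a\in T\}$ for a transversal $T$. In particular, all elements of $B$ are marked. We may now apply (P2) to a consistent assignment with $A(\alpha)=F_\omega$. It follows that $T$ meets $F_\omega$.

It remains to choose the parameters. Fix a rational $\delta\in(0,1/2)$ with $(1+3\delta)(1+\delta)\le1+\eta$, and set $D=\lceil(ck+2)/\delta\rceil$. Let $b$ be the least multiple of 6 with $|\Sigma_b|^D\ge d$. For a threshold $b_0$ chosen below, put
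$$g(k)=1+\max_{b'\le b_0}|\Sigma_{b'}|^D.$$
Then $d\ge g(k)$ implies $b>b_0$. If $b_0\ge3/\delta$, Lemma 5 gives
$$w\le Db+3D+(ck+2)b\le(1+2\delta)Db.$$

By minimality, $|\Sigma_{b-6}|^D<d$. The quantities $\log|\Sigma_{b-6}|$, $\log|\Sigma_b|$ and $\log\rho(b)$ are asymptotically equal. Hence a sufficiently large $b_0$, independent of $k$, ensures
$$D\log\rho(b)\le(1+\delta)\log d,\qquad |\Sigma_b|^D\le d^2,\qquad k\le D\le d.$$
This proves the bound on the running time.

If $\rho(w)=\beta^w$, then $\log\rho(w)\le(1+2\delta)D\log\rho(b)$. In this case $b_0$ is constant, so $g(k)=2^{O(k)}$. If $\rho(w)=w!$, we also take $b_0$ large in terms of $D$. Stirling's formula then gives
$$\log w!\le(1+2\delta)Db\log(2Db)\le(1+3\delta)D\log b!.$$
In both cases, $\log\rho(w)\le(1+\eta)\log d$. ∎

### 4.2 Deriving the Lower Bounds

*Proof of Theorem 6(b)–(d).* Apply Theorem 9 with $\eta=\varepsilon$, repeating sets where necessary to reach $d\ge g(k)$. We obtain
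$$n\le Nd^{O(1)}\qquad\text{and}\qquad \rho(w)^{1-\varepsilon}\le d^{1-\varepsilon^2}.\tag{1}$$

For (b), use Lemma 1(1). After padding, $d\le g_1(k)\log N$ for a computable $g_1$. Thus $d^{1-\varepsilon^2}\le g_2(k)+\log N$ for a computable $g_2$. By (1), the assumed algorithm would solve a W[1]-hard problem in fixed-parameter time.

For (c), sparsify a formula of any fixed clause length with $\delta=\varepsilon/(2k)$, and apply Lemma 1(2) to each resulting formula. Here $d=O(\nu)$ and $n\le2^{\nu/k}\nu^{O(1)}$. By (1), constructing and solving one instance takes time $2^{(1-\varepsilon/k+o(1))\nu}$. The total time is $2^{(1-\varepsilon/(2k)+o(1))\nu}$, contradicting SETH. The original formula is unsatisfiable exactly if all constructed instances are No-instances. The same calculation therefore proves the NSETH statement.

For (d), it suffices by sparsification to solve 3-CNF formulas with $O(\nu)$ clauses in time $2^{o(\nu)}$. Since $g(k)=2^{O(k)}$, we can choose $k=\Theta(\log\nu)$ with $g(k)\le\nu$. Then $d=O(\nu)$, $w=O(\log\nu)$ and $n\le2^{O(\nu/\log\nu)}$. Both factors of the assumed running time are $2^{o(\nu)}$. ∎

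*Proof of Corollary 7.* If $\rho(w)\le(\log n)^{1-\varepsilon}$, then $\rho(w)w^{O(1)}=O(\log n)$, and Theorem 6(a) applies.

For hardness, use the reduction for (b) with $\eta=\varepsilon/2$. By duplicating elements within a group, we can make $N$ exceed any prescribed computable function of $k$. Moreover, $N\le n^2$, because the marked elements are distinct. Thus we can ensure
$$\rho(w)\le(g_1(k)\log N)^{1+\varepsilon/2}\le(\log n)^{1+\varepsilon}.\qquad∎$$

## 5 Narrow Encodings for Various Problems

We now construct the nine encodings. We describe the gadget for one link $(s,s')$, using a new set $X$ of size $b$ for each link.

In the first three constructions, each $x\in X$ is an additional Boolean variable. The vertices of the positive literals form the core, and the rest of their variable gadgets belongs to $Y_\lambda$. Anything introduced for a variable $z_{s,\sigma}$ or $z_{s',\sigma}$ belongs to the cell of that variable. Copies of a vertex stay in its part. A subdivision vertex belongs to the cell of an end of its edge if there is one, and otherwise to $Y_\lambda$.

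A step lies in at most two links. Hence each cell has $O(b)$ vertices and incident edges before invulnerability gadgets are inserted, and $O(kb)$ vertices afterwards. The cells of $s'$ will have no neighbor in $Y_\lambda$. Thus all constructions have $b$-layouts, and they clearly meet the time bound. The copying and subdivision gadgets are adapted from [14, Section 5].

**Independent Set.** Let $\Sigma_b$ consist of the subsets of $X$ of size $b/2$.

We start with the standard graph of a formula. Each variable $v$, including those in $X$, gives two adjacent vertices $v,\bar v$. Each clause gives a clique with one vertex per literal. The vertex for a literal $\ell$ of the clause is adjacent to $\bar\ell$. We call the variable pairs and clause cliques the *basic cliques*. An independent set that meets all basic cliques determines a satisfying assignment.

For each $\sigma\in\Sigma_b$, join $z_{s,\sigma}$ to $\bar x$ for all $x\in\sigma$, and join $z_{s',\sigma}$ to $x$ for all $x\notin\sigma$. Mark $e_a=u_a$.

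Suppose that an independent set meets all basic cliques. If its assignment is idle, it is consistent. Otherwise, let $\sigma,\tau$ be the letters of $s,s'$. All variables in $\sigma$ are true, and all variables in $X\setminus\tau$ are false. Hence $\sigma\subseteq\tau$, and so $\sigma=\tau$.

Conversely, extend a consistent assignment by making exactly the variables in the letter of the link true. In the idle case, make all of $X$ false. The true literals, together with a vertex for one true literal of each clause, form an independent set meeting all basic cliques. Consistent assignments exist by Lemma 3, so the optimum is the number of basic cliques. This proves (P1).

Finally, replace every unmarked vertex outside the cores by a clique of $k+1$ twins. Maximum independent sets now arise from the old ones by choosing one twin for each replaced vertex. No attack of size $k$ contains all twins of a vertex. The solution constructed from $\alpha$ contains $e_a$ only if $a\in A(\alpha)$, and it contains no core vertex if $\alpha$ is idle. This proves (P2).

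**Dominating Set.** A letter $\sigma$ is an ordered partition $(C_\sigma,L_\sigma,R_\sigma)$ of $X$ into three equal parts. There are $3^b/\mathrm{poly}(b)$ letters. For each letter, add the clauses
$$z_{s,\sigma}\to x\ \ (x\in C_\sigma),\qquad z_{s,\sigma}\to\bar x\ \ (x\notin C_\sigma),\qquad z_{s',\sigma}\to x\ \ (x\in C_\sigma).$$

Create a vertex for every literal. For every variable, add two *guards*, each adjacent exactly to its two literals. For every clause, add a vertex adjacent to its literals. Add a global vertex $r$ with two pendant global neighbors, and join $r$ to all literals outside the cores. Join $z_{s,\sigma}$ to $L_\sigma$, join $z_{s',\sigma}$ to $R_\sigma$, and join $z_{s,\bot}$ to all of $X$. Mark $e_a=u_a$.

Let $m$ be the number of variables. Because of the guards and pendant vertices, every dominating set has size at least $m+1$. If equality holds, it consists of $r$ and one literal per variable. It dominates the clause vertices, so this assignment is satisfying.

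Suppose that $s,s'$ have letters $\sigma,\tau\neq\bot$. The added clauses give $C_\tau\subseteq C_\sigma$. A vertex $x\in R_\sigma$ is not selected, and only $z_{s',\tau}$ can dominate it. Thus $R_\sigma\subseteq R_\tau$. All parts have the same size, so $\sigma=\tau$.

Conversely, extend a consistent assignment by making exactly $C_\sigma$ true, or no variable of $X$ in the idle case. The true literals and $r$ form a dominating set of size $m+1$. This proves (P1).

Replace every unmarked vertex outside the cores by a clique of $k+1$ twins. A dominating set projects to a dominating set of the old graph, and every choice of twins for an old dominating set is dominating. Idle solutions avoid the cores, so (P2) follows as before.

**Steiner Tree.** Use the same alphabet as for dominating set. Add $x\lor\bar x$ for $x\in X$, and for each letter add
$$z_{s,\sigma}\to\bar x\ \ (x\in C_\sigma),\qquad z_{s,\sigma}\to x\ \ (x\notin C_\sigma),\qquad z_{s',\sigma}\to x\ \ (x\notin C_\sigma).$$

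The literals are the Steiner vertices. The terminals are the clauses and a global vertex $r$. Join each clause to its literals by edges of weight 2. Edges of weight 1 join $r$ to every literal outside the cores, join $z_{s,\sigma}$ to $L_\sigma$, and join $z_{s',\sigma}$ to $R_\sigma$. Mark $e_a=ru_a$.

Root a Steiner tree at $r$ and charge each edge to its child. Each clause pays 2, and each literal in the tree pays at least 1. The clauses $v\lor\bar v$ force a literal of every variable into the tree. Thus the weight is at least twice the number of clauses plus the number of variables.

If equality holds, the tree contains exactly one literal per variable, and each has a parent edge of weight 1. The parent of a clause is one of its literals, so the assignment is satisfying. For letters $\sigma,\tau\neq\bot$ at $s,s'$, the added clauses give $C_\sigma\subseteq C_\tau$. Every $x\in R_\sigma$ lies in the tree, and its parent must be $z_{s',\tau}$. Hence $R_\sigma\subseteq R_\tau$, and $\sigma=\tau$. A true literal $u_a$ has parent $r$, so the tree contains $e_a$.

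Conversely, extend a consistent assignment by making exactly $L_\sigma\cup R_\sigma$ true, or no variable of $X$ in the idle case. Attach the true literals outside the cores to $r$. Attach $L_\sigma$ to $z_{s,\sigma}$ and $R_\sigma$ to $z_{s',\sigma}$. Attach every clause to a true literal. This tree attains the bound, which proves (P1).

Now replace every unmarked edge of weight $\gamma$ by $k+1$ internally disjoint paths, each with two edges of weight $\gamma$. Double the weights of the marked edges. Optimal trees arise from the old ones by choosing one path for each unmarked edge. This proves (P2).

**Feedback Vertex Set.** Let $\Sigma_b$ consist of the $b!$ linear orders of $X$. Here $X$ is the core, and its vertices are not literals. For each $t\in\{s,s'\}$ and each order $\sigma=(x_1,\dots,x_b)$, introduce fresh variables $v_1,\dots,v_{b-1}$ and clauses $z_{t,\sigma}\to v_i$.

Build the standard independent set graph of the enlarged formula, and replace each edge by two opposite arcs. For each $t$ and $\sigma$, add the path
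$$x_1\to v_1\to x_2\to\dots\to v_{b-1}\to x_b$$
through the positive literals. Mark $e_a=\bar u_a$.

A feedback vertex set leaves at most one vertex of each basic clique $Q$. Its size is therefore at least $\sum_Q(|Q|-1)$. If equality holds, it avoids the cores, and the remaining literals form a satisfying assignment. If a link had two different letters, some two core vertices would occur in opposite orders on two remaining paths. This would give a directed cycle. Hence the assignment is consistent.

Conversely, extend a consistent assignment by giving each $v_i$ the value of its variable $z_{t,\sigma}$. Keep the cores and a corresponding independent set meeting all basic cliques, and delete everything else. At each core, all remaining paths follow a single order, so no cycle remains. The deleted set attains the bound. In both directions, $\bar u_a$ is deleted exactly if $u_a$ is true. This proves (P1).

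Replace every unmarked vertex outside the cores by a directed path on $k+1$ vertices. Its incoming arcs enter the first vertex, and its outgoing arcs leave the last. Deleting any vertex of this path has the same effect as deleting the old vertex. This proves (P2).

**Feedback Arc Set.** Take the preceding digraph before the last replacement. Replace each unmarked vertex outside the cores by a directed path with $k+1$ arcs, and each marked vertex by a single marked arc. Call these the *vertex paths*. Replace every old arc by two internally disjoint directed paths of length two.

From a feedback arc set $F$, form a set $S$ of old vertices. Take each vertex whose path meets $F$. Also take one end of every old arc whose two replacement paths both meet $F$. A cycle avoiding $S$ would lift to a cycle avoiding $F$, so $S$ is a feedback vertex set. Moreover, $|S|\le|F|$, and the inequality is strict unless $F$ consists of arcs on distinct vertex paths.

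Conversely, a minimum feedback vertex set avoids the cores. Choosing any one arc on each of its vertex paths gives a feedback arc set of the same size. These are therefore exactly the optimal solutions, and (P1) and (P2) follow.

### 5.1 A Narrow Encoding for Hamiltonian Cycle

We treat the undirected and directed cases together. We first define the letters, then build a multigraph with exclusive-or constraints, and finally make its edges invulnerable.

The core is $X\cup\{p,p',q\}$, where $X$ has a fixed linear order, and $Y_\lambda$ is empty. The following letters are a path version of the matchings in [5].

In the undirected case, choose an ordered partition $(X_L,X_R,M)$ of $X$ with $|M|=2m$. Cut $M$ into consecutive pairs $M_1,\dots,M_m$, and choose an ordering $(x_j,x'_j)$ of each pair. These choices form a letter. Their number is
$$\sum_m\binom b{2m}2^{b-2m}2^m=\frac{(2+\sqrt2)^b+(2-\sqrt2)^b}{2}.$$

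In the directed case, choose an ordered partition $(X_L,X_R,M^+,M^-)$, where $|M^+|=|M^-|=m$ is even. Let $M_1,M_3,\dots$ be the consecutive pairs of $M^+$, and let $M_2,M_4,\dots$ be those of $M^-$. Again choose an ordering of each pair. The number of letters is
$$\sum_{m\text{ even}}\frac{b!}{m!\,m!\,(b-2m)!}\,2^{b-2m}2^m.$$
These are terms of the expansion of $(2+\sqrt2+\sqrt2)^b$. By Stirling's formula, a term with $m=b\sqrt2/(2+2\sqrt2)+O(1)$ is at least $(2+2\sqrt2)^b/\mathrm{poly}(b)$. Thus both alphabets have the required size.

For a letter $\sigma$, put $x'_0=p$, $x_0=p'$ and $x_{m+1}=x'_{m+1}=q$. Define
$$L_\sigma=\{x'_jx_{j+1}:0\le j\le m\},\qquad R_\sigma=\{x_jx'_{j+1}:0\le j\le m\}.$$
Subdivide the edge of $L_\sigma$ at $p$ by the vertices of $X_L$, and the edge of $R_\sigma$ at $p'$ by those of $X_R$.

Apart from these subdivisions, $L_\sigma\cup R_\sigma$ consists of the strands $p,x_1,x'_2,x_3,\dots$ and $p',x'_1,x_2,x'_3,\dots$, which meet at $q$. It is therefore a Hamiltonian $p$–$p'$ path of the core. In the directed case, orient it from $p$ to $p'$. Then both vertices of $M_j$ are entered by arcs of $L_\sigma$ if $j$ is odd, and by arcs of $R_\sigma$ if $j$ is even.

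**Lemma 10.** *The edges of $L_\sigma$ and $R_\tau$, counted with multiplicity, form a Hamiltonian $p$–$p'$ path of the core if and only if $\sigma=\tau$.*

*Proof.* We have seen one direction. For the other, note that a vertex of $X_L$, $X_R$ or $M$ has degree $2$, $0$ or $1$ in $L_\sigma$, respectively. In the directed case, the four classes have in- and out-degrees $(1,1)$, $(0,0)$, $(1,0)$ and $(0,1)$. The degrees in $R_\sigma$ are complementary. Thus, if the partitions of $\sigma$ and $\tau$ differ, some vertex has the wrong degree.

Otherwise, some pair $M_j$ is ordered differently. The vertex called $x'_j$ in $\sigma$ is then called $x_j$ in $\tau$. It is incident with both edges from $M_j$ to the next pair, or to $q$ if $j=m$. This vertex, the later pairs and $q$ are therefore disconnected from $p$. ∎

Next, rewrite $\Phi$ with exactly-one constraints, in the manner of Schaefer [20]. Pad each clause to three literals by repetition. With fresh variables $t_1,\dots,t_4$, replace $\ell_1\lor\ell_2\lor\ell_3$ by the requirement that each of
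$$(\bar\ell_1,t_1,t_2),\qquad(\ell_2,t_2,t_3),\qquad(\bar\ell_3,t_3,t_4)$$
contains exactly one true literal. This is possible exactly if the clause is true.

We build a multigraph $H_0$ from *segments*, each with a first and a last vertex. Some pairs of edges are *tied*. A Hamiltonian cycle is *valid* if it uses exactly one edge of every tied pair.

- A variable $v$ gives two vertices joined by parallel edges named $v$ and $\bar v$.
- A constraint gives two vertices joined by three parallel edges, one per literal. The edge for $\ell$ is tied to the variable edge $\bar\ell$.
- A link $(s,s')$ gives its core, with first vertex $p$ and last vertex $p'$. For each letter $\sigma$, add separate copies of $L_\sigma$ and $R_\sigma$. Tie each edge of the former to $\bar z_{s,\sigma}$, and each edge of the latter to $\bar z_{s',\sigma}$. Add one more Hamiltonian $p$–$p'$ path, and tie each of its edges to $\bar z_{s,\bot}$.
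- A global vertex $r$ forms a segment by itself.

Arrange the segments cyclically, starting with $r$ and following the order of the cells. Put the segment of a link $(s,s')$ between two segments of the first cell of $s$. Join the last vertex of each segment to the first vertex of the next. In the directed case, orient these joining edges and the edges of the variable and constraint segments forward.

Any two joining edges form an edge cut. Hence a Hamiltonian cycle uses all of them and traverses each segment by a Hamiltonian path between its ends. In particular, it selects one literal per variable.

In a valid cycle, the constraint segments force a satisfying assignment. If a link has letters $\sigma,\tau\ne\bot$, its segment is traversed by exactly the copies of $L_\sigma$ and $R_\tau$. Lemma 10 gives consistency. Conversely, every consistent assignment gives a valid cycle, which uses the additional paths in the idle case.

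We enforce the ties with an exclusive-or gadget of the kind introduced in [11]. For a tied pair, subdivide one edge by $v_1,\dots,v_4$ and the other by $v'_1,\dots,v'_4$. For each $i$, add a vertex adjacent exactly to $v_i$ and $v'_i$. An edge in several ties receives its groups of four one after another. In the directed case, number the subdivision vertices along their arcs, and give the added edges both directions.

A Hamiltonian cycle must join $v_i$ to $v'_i$ through the added vertex. On the first side, it therefore uses either $v_1v_2$ and $v_3v_4$, or $v_2v_3$ and both outer edges. The same holds on the second side. Equal choices on the two sides create a 6-cycle. Different choices give a path through the whole gadget that enters and leaves on one side. In the directed case, this path respects the orientation.

Consecutive gadgets on an edge share an outer edge, so they agree on whether that edge is used. Thus the Hamiltonian cycles of the resulting graph $H$ correspond to the valid cycles of $H_0$.

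Let $e_a$ be the first piece of the possibly subdivided edge $u_a$. It is used exactly if $u_a$ is true. The marked edges form a matching. The graph $H$ has no parallel edges, because every variable occurs in a constraint. Also, the core vertices and $r$ form an independent set of $H$.

It remains to protect the unmarked edges. We use a vertex expansion in the style of Meredith [18]. Put $K=2k+1$. Replace every vertex other than $r$ and the core vertices by a complete bipartite graph with $K+1$ *ports* and $K$ *inner vertices*. In the directed case, its edges have both directions. A vertex that is not replaced is its own port.

Replace an unmarked edge by all edges between the ports of its ends. Replace a marked edge by just one such edge. Keep directions where present, and call the result $G$.

**Lemma 11.** *Every Hamiltonian cycle of $G$ projects to a Hamiltonian cycle of $H$ with the same marked edges. Conversely, let $B\subseteq E(G)$ with $|B|\le k$. Every Hamiltonian cycle of $H$ that avoids the marked edges of $B$ lifts to a Hamiltonian cycle of $G-B$.*

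*Proof.* In one expansion, a Hamiltonian cycle has $2K+2$ edge ends at the ports. The inner vertices account for $2K$ of them. Hence exactly two cycle edges leave the expansion, and it is traversed in one piece. Contracting the expansions proves the first statement.

For the second, we choose a representative of each cycle edge, using distinct ports in each expansion. Start with the marked edges, which form a matching. Then treat the other edges one at a time. At least one end $v$ of such an edge is expanded. Fix an unused port at the other end, or that end itself if it is not expanded. At least $K>k$ ports of $v$ are unused, so some representative avoids $B$.

In each expansion, we now need a Hamiltonian path between two prescribed ports. Choose one uniformly at random. By symmetry among the inner vertices, each edge is used with probability at most $2/K$. The path meets $B$ with probability at most $2k/K<1$. Thus a suitable path exists. ∎

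Lemma 11 and the correspondence with consistent assignments give (P1) and (P2). For the layout, put each exclusive-or gadget in the cell of the variable whose edge it subdivides. Each variable is involved in $O(b)$ ties, so each cell of $G$ has $O(kb)$ vertices. The cores still have $b+3$ vertices.

For Hamiltonian path, split $r$ into a start vertex, which keeps the edges to the next segment, and an end vertex, which keeps those to the previous segment. Every Hamiltonian cycle of $G$ uses one edge of each kind. Thus the cycles correspond exactly to the Hamiltonian paths between the new vertices.

This completes all nine encodings, and with them the proof of Theorem 6(b)–(d).

## 6 Cases Where Enumeration Can Be Avoided

We now prove Theorem 6(a). The idea is to keep one attack from each class of attacks that have the same effect across a separator.

Take a nice tree decomposition in which every edge is introduced once [4]. A node with bag $X$ splits the graph into the part $G_1$ introduced in its subtree and the remaining part $G_2$. They share the vertices $X$ and no edges. Let $U_1=V(G_1)\setminus X$ if the elements are vertices, and $U_1=E(G_1)$ otherwise.

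For Steiner tree, add one fixed terminal to all bags, and regard every connected edge set spanning the terminals as feasible. This does not change the optimal solutions. Reduce Hamiltonian path to Hamiltonian cycle by connecting the ends through a new vertex, whose two edges the algorithm never attacks. In all cases, we may assume $|X|\le w+2$.

We use the usual partial solutions and states on either side.

| Problem | Partial solution in $G_i$ | State |
|---|---|---|
| independent set | an independent set | its intersection with $X$ |
| dominating set | a set dominating $V(G_i)\setminus X$ | the selected and the dominated vertices of $X$ |
| feedback sets | a set whose removal makes $G_i$ acyclic | the deleted vertices of $X$, and reachability among the others |
| Steiner tree | an edge set covering the terminals of $G_i$ outside $X$, with every component meeting $X$ | the touched vertices of $X$, partitioned by component |
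| Hamiltonian cycle | disjoint paths with ends in $X$, or a single cycle, covering $V(G_i)\setminus X$ | the (in- and out-)degrees on $X$, the pairing of the ends, and whether it is a cycle |

A set is feasible exactly if its restrictions to the two sides are partial solutions with *compatible* states. Compatibility can be tested from the two states. For vertex problems, it includes agreement on $X$. The *cost* of a partial solution in $G_1$ is its weight on $U_1$. We use weight $-1$ per vertex for independent set, and weight 0 for the Hamiltonian problems.

There are $2^{O(w^2)}$ states. Given $B\subseteq U_1$, standard dynamic programming finds, for every state, the least cost of a partial solution in $G_1$ that avoids $B$. This takes time $2^{O(w^2)}n^{O(1)}$.

**Lemma 12.** *Let $q_1,\dots,q_t$ be states of $G_1$ and $q'_1,\dots,q'_t$ states of $G_2$. Suppose that $q_i$ is compatible with $q'_i$, and incompatible with $q'_j$ whenever $i<j$. Then $t\le\rho(w)w^{O(1)}$.*

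*Proof.* The $q_i$ are distinct. This suffices for independent set and dominating set, which have at most $2^{|X|}$ and $3^{|X|}$ states.

For feedback sets, label $i$ with the undeleted vertices of $X$ and a linear order on them that extends both reachability relations. Two indices with the same label would have compatible states across the pairs. Thus $t\le\sum_{Y\subseteq X}|Y|!\le3\,|X|!$.

For Steiner tree, label $i$ with the set $Y\subseteq X$ touched by its two states together. Extend both partitions to $Y$ by singletons. Among indices with label $Y$, a 1 in the matrix of Lemma 2(1) implies compatibility, and the diagonal entries are 1. We obtain a triangular submatrix with unit diagonal. Hence at most $2^{|Y|}$ indices have this label, and $t\le3^{|X|}$.

For Hamiltonian cycle, label $i$ with the degrees in $q_i$. These determine the degrees in $q'_i$ and the set $M$ of path ends. If $M$ is empty, at most two states have this label. Otherwise, compatibility means that the two pairings form one cycle. By Lemma 2(2), at most $2^{|M|/2}$ indices have this label.

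A vertex outside $M$ has two possible degree patterns. A vertex in $M$ has one in the undirected case and two in the directed case. Summing over the labels gives $t\le2(2+\sqrt2)^{|X|}$ and $t\le2(2+2\sqrt2)^{|X|}$, respectively. ∎

Consider only states of $G_1$ that are attained by a partial solution. Let $c(q)$ be the least cost of state $q$ when nothing is attacked. Say that $q$ *survives* $B$ if this cost is attained by a partial solution of state $q$ avoiding $B$. Let $\Gamma(q)$ be the set of states of $G_2$ for which $q$ is a compatible state of least cost. The *signature* of $B\subseteq U_1$ is
$$\operatorname{sig}(B)=\bigcup_{q\text{ survives }B}\Gamma(q).$$

Call $B,B'\subseteq U_1$ *interchangeable* if, for every set $B_2$ of elements outside $U_1$, the set $B\cup B_2$ is a blocker exactly if $B'\cup B_2$ is.

**Lemma 13.** *Sets with equal signatures are interchangeable. At each node there are at most $2^{\rho(w)w^{O(1)}}$ signatures.*

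*Proof.* Let an optimal solution avoid $B\cup B_2$, and let $q'$ be its state in $G_2$. Its restriction to $G_1$ is a cheapest partial solution compatible with $q'$. Hence $q'\in\operatorname{sig}(B)$. If $B'$ has the same signature, we can replace this restriction by an equally cheap compatible one that avoids $B'$. Nothing changes outside $U_1$. By symmetry, the sets are interchangeable.

Now write a signature as an irredundant union $\Gamma(q_1)\cup\dots\cup\Gamma(q_t)$, with $c(q_1)\le\dots\le c(q_t)$. For every $j$, choose $q'_j\in\Gamma(q_j)$ that belongs to none of the other sets.

If $i<j$ and $q_i$ were compatible with $q'_j$, then $c(q_i)\le c(q_j)$ would give $q'_j\in\Gamma(q_i)$, a contradiction. Lemma 12 therefore bounds $t$. Each signature is described by at most $\rho(w)w^{O(1)}$ states, and each state by $O(w^2)$ bits. ∎

*Proof of Theorem 6(a).* Process the decomposition from the leaves upwards, starting with the empty attack. When an element enters $U_1$, consider every stored attack with and without that element. At a join node, consider all unions of one stored attack from each child. At other nodes, consider the attacks of the child. Compute the signatures of these candidates, and keep a smallest candidate for each signature.

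Interchangeability at a child is preserved when the same elements from outside that child are added to both sets. By induction and Lemma 13, every attack in $U_1$ is therefore interchangeable with a stored attack that is no larger.

At the root, test each stored attack by comparing the nominal optimum with the optimum avoiding it. A smallest successful attack is a minimum blocker. Each signature and each test takes time $2^{O(w^2)}n^{O(1)}$. Lemma 13 gives the claimed total running time. ∎

## 7 Conclusion

Assuming FPT $\ne$ W[1], we have determined, for nine problems, the width at which blocking all optimal solutions stops being solvable in polynomial time. The threshold is $\rho(w)=(\log n)^{1\pm o(1)}$. Under SETH, an algorithm whose dependence on the width is at most $2^{\rho(w)^{1-\varepsilon}}$ cannot, for a fixed budget, improve the exponent of plain enumeration by more than one.

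Two questions remain. First, we have not treated the directed disjoint paths problem from [14], and we do not know its base. Second, our encodings use $\Theta(kb)$ additional vertices per bag. They therefore do not determine the base when the budget is almost as large as the width.
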